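\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sfs}{\mathsf s}
\newcommand{\sfv}{\mathsf v}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{Multiplier Bootstrap and a Sharp Tail Transition\\ for the Largest Eigenvalue of White Gaussian Data}
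\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a large class of bounded multipliers, the largest eigenvalue of a bootstrapped sample covariance matrix is known to have the same Gaussian or Weibull limit whether or not one conditions on the data. We determine how far into the upper tail this agreement extends, at the level of exponential rates. We assume Gaussian data with identity covariance, $p/n\to\phi\in(0,\infty)$, and a fixed, bounded, nondegenerate law of the squared multipliers. There is an explicit threshold $t_c$ with the following property. Between the spectral edge and $t_c$, the conditional tail probability almost surely has the same rate as the unconditional one. At every level above $t_c$ it is exponentially smaller. The threshold is the point at which a rank-one signal, planted in the data by the unconditional deviation, becomes detectable without knowledge of the multipliers. It lies strictly above the edge in the Gaussian phase. It equals the edge in the Weibull phase and on the phase boundary. For weights confined to a short interval, the rate at $t_c$ is asymptotic to an explicit multiple of the cube of their relative variance.
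\end{abstract}

\section{Introduction}

Bootstrap methods \cite{Efron} calibrate a statistic by recomputing it on randomly reweighted copies of one data set. For the largest eigenvalue of a high-dimensional sample covariance matrix, reweighting changes the limit law, and the resulting limits were recently described by Xie \cite{Xie}. Let $X$ be a $p\times n$ data matrix and let $D=\operatorname{diag}(\xi_1,\dots,\xi_n)$ contain i.i.d.\ multipliers independent of $X$. Write $\lambda_1$ for the largest eigenvalue of
\begin{equation}\label{eq:Q}
Q=XD^2X^*.
\end{equation}

This eigenvalue has two laws. The unconditional law averages over $X$ and $D$, and random matrix theory applies to it directly. The conditional law keeps $X$ fixed, and it is the one that a statistician can simulate. Consider a fixed bounded multiplier law with power-type decay at its upper endpoint. Theorems 3.6 and 3.8 of \cite{Xie} give the same limit for both laws, centered at a deterministic edge $L_+$. The limit is Gaussian in one phase and Weibull in the other. These theorems concern events whose probability is of order one, which leaves the following question.

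\medskip
\emph{How far into the upper tail does the conditional law of $\lambda_1$ follow the unconditional law, and does the answer depend on the phase?}
\medskip

There is one evident obstruction. If $\xi_j^2\le1$, then $\lambda_1\le\|X\|^2$, so the conditional law has bounded support. We show, for white Gaussian data, that the two exponential rates separate strictly before this obstruction is reached, and we find the exact point at which they do.

\subsection{A summary of related results}

The difficulties of bootstrapping extreme eigenvalues in high dimensions are documented in \cite{EKP}. The unconditional Gaussian and Weibull limits go back to \cite{KLP}, and were extended to general populations in \cite{DXYZ}. Conditional limits are obtained in \cite{Xie}, and a conditional Gaussian limit is used for inference on the edge in \cite{DHX}. All of these results are on the scale of typical fluctuations.

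For deterministic weights and random $X$, the large deviations of $\lambda_1$ were computed by Maillard \cite{Maillard} and proved by Husson and McKenna \cite{HM}. Both use the tilting by spherical integrals of Guionnet and Husson \cite{GH}, as we do. Our unconditional result amounts to combining their rate function with Sanov's theorem. We give a proof because the conditional result needs the intermediate estimates.

Less is known when the data are fixed. Conditional and unconditional large deviations for bootstrapped empirical measures on a fixed space are studied in \cite{TW}. The closest work in proportional dimension appears to be that of Sakata and Kabashima \cite{SK}. They use the nonrigorous replica method to count the column submatrices of a fixed Gaussian matrix that have a prescribed extreme eigenvalue. We know of no earlier rigorous determination of the conditional rate of $\lambda_1$ above the edge.

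Our argument follows a principle from random constraint satisfaction and spin glasses: quenched and annealed free energies agree as long as a planted model resembles the null model \cite{AC,CKPZ,Chen}. To decide when this happens, we use the formula for the free energy of rank-one matrix estimation proved in \cite{Miolane,BMM}.

\subsection{An overview of the results and contributions}

All our results assume Gaussian data with identity covariance, $p/n\to\phi$, and a fixed nondegenerate law of $\xi_j^2$ on $[0,1]$ with upper endpoint $1$. Theorem \ref{thm:unc} gives the unconditional tail, $\PP(\lambda_1\ge t)=e^{-nI(t)+\mathrm o(n)}$ for $t>L_+$. The main result, Theorem \ref{thm:con}, provides an explicit $t_c$ such that almost surely
\[
\PP(\lambda_1\ge t\mid X)=e^{-nI(t)+\mathrm o(n)}\quad (L_+<t<t_c),
\qquad
\PP(\lambda_1\ge t\mid X)\le e^{-n(I(t)+c(t))+\mathrm o(n)}\quad (t>t_c),
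\]
with $c(t)>0$. The first statement carries the agreement found in \cite{Xie} over to exponentially small probabilities. The second is a lower bound on the conditional rate, and shows that the range in the first cannot be enlarged beyond $t_c$.

Theorem \ref{thm:loc} locates the threshold. It satisfies $t_c>L_+$ exactly in the Gaussian phase. In the Weibull phase the two laws therefore have different rates at every level above the edge, although their limit distributions coincide. Corollary \ref{cor:ex} treats two examples. For weights confined to a short interval, with variance $\nu$, we obtain
\[
I(t_c)\sim\tfrac5{24}\,\phi(1+\sqrt\phi)^4\,\nu^3 .
\]
In that example $t_c$ corresponds to the spectral (BBP) threshold \cite{BBP} of the planted signal. For sparse subsampling weights, the agreement ends while the signal is far below the spectral threshold.

Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:strategy} explains the argument. The proofs are in the supplement that follows.

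\medskip
\noindent{\bf Conventions.} We write $G(f)=\int f\dd G$, and $H(\cdot\,|\,\cdot)$ for relative entropy. Spaces of probability measures carry the weak topology. The empirical spectral distribution of $A$ is $\mu_A$, and $\|A\|$ is the operator norm. Distances between matrices are in Frobenius norm. The uniform probability measure on the unit sphere of $\mathbb R^p$ is $\mathrm du$, and $\cN,\cN_1,\cN_2,\dots$ are independent standard normal variables. We write $x\sim y$ if $x/y\to1$. The positive constants $c,C$ do not depend on $n$, and estimates are meant for large $n$. Almost sure statements hold for any coupling of the data across $n$.

\section{The model and standing assumptions}\label{sec:model}

\begin{assumption}\label{ass:X}
The entries of $X=(x_1,\dots,x_n)\in\mathbb R^{p\times n}$ are i.i.d.\ $N(0,1/n)$, and $p/n\to\phi\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:w}
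The weights $w_j=\xi_j^2$ are i.i.d.\ and independent of $X$. Their law $F$ does not depend on $n$ and is not a point mass. Its support lies in $[0,1]$ and contains $1$.
\end{assumption}

Taking the upper endpoint to be $1$ is a normalization. Atoms are allowed, and no behavior near the endpoint is prescribed. We write $\hG=n^{-1}\sum_j\delta_{w_j}$.

For a probability measure $G$ on $[0,1]$ and $0<\kappa\le1$, put
\begin{equation}\label{eq:z}
s_\kappa(w)=\frac{\kappa w}{1-\kappa w},\qquad
z_G(\kappa)=\frac{\phi+G(s_\kappa)}{\kappa}=\frac\phi\kappa+\int\frac{w}{1-\kappa w}\dd G(w),
\end{equation}
allowing the value $+\infty$ at $\kappa=1$. The function $z_G$ is strictly convex, and $z_G'(\kappa)=(G(s_\kappa^2)-\phi)/\kappa^2$. Let $\kappa_G\in(0,1]$ be its minimizer and $L(G)$ its minimum. The spectral edges of $Q$ and $XX^*$ are
\[
L_+=L(F),\qquad E_+=(1+\sqrt\phi)^2 .
\]
With $\kappa_0=\sqrt\phi/(1+\sqrt\phi)$, we have $L_+\le z_F(\kappa_0)<z_{\delta_1}(\kappa_0)=E_+$.

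We call $F(s_1^2)>\phi$ the \emph{Gaussian phase}; equivalently, $\kappa_F<1$. We call $F(s_1^2)<\phi$ the \emph{Weibull phase}. For identity covariance and the multipliers considered there, these are the two phases of \cite{KLP,Xie}. In the Gaussian phase, the limiting variance of $\sqrt n(\lambda_1-L_+)$ in \cite{Xie} is
\begin{equation}\label{eq:v}
\sfv=\Var_F\Big(\frac{w}{1-\kappa_Fw}\Big).
\end{equation}

\section{Multiplier bootstrap meets large deviations}\label{sec:results}

\subsection{The unconditional tail}

For $0<a\le b\le1$ with $a<1$, define
\[
h_{a,b}(w)=\frac12\log\frac{1-aw}{1-bw},\qquad Z(a,b)=F(e^{h_{a,b}}),\qquad
\mathrm dG_{a,b}=\frac{e^{h_{a,b}}}{Z(a,b)}\dd F,
\]
the last whenever $Z(a,b)<\infty$. Set
\begin{equation}\label{eq:I}
\cA_t(a,b)=\frac{(b-a)t}2-\frac\phi2\log\frac ba-\log Z(a,b),\qquad
I(t)=\sup_{0<a<b\le1}\cA_t(a,b).
\end{equation}
By Lemma \ref{lem:var}, for $t>L_+$ the supremum is positive and is attained at a unique pair $(a_t,b_t)$. We write $G_t=G_{a_t,b_t}$.

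\begin{theorem}[Unconditional bootstrap]\label{thm:unc}
Under Assumptions \ref{ass:X} and \ref{ass:w}, for every $t>L_+$,
\[
\lim_{n\to\infty}\frac1n\log\PP(\lambda_1\ge t)=-I(t).
\]
\end{theorem}

\subsection{The conditional tail}

For a bounded random variable $\sfs\ge0$, independent of $\cN$, define
\begin{equation}\label{eq:D}
\psi_\sfs(q)=H\big(\Law(\sqrt{1+q\sfs}\,\cN)\,\big|\,\Law(\cN)\big),\qquad
\cD(\sfs)=\sup_{0\le q<1}\Big\{\psi_\sfs(q)+\frac\phi2\big(q+\log(1-q)\big)\Big\}.
\end{equation}
Taking $q=0$ shows that $\cD(\sfs)\ge0$. Let $\sfs_t=s_{b_t}(w)$, where $w$ has law $G_t$, and let $m_t=\EE\sfs_t$. The threshold is
\begin{equation}\label{eq:tc}
t_c=\sup\big(\{L_+\}\cup\cT\big),\qquad
\cT=\{t>L_+:\ b_t<1\ \text{and}\ \cD(\sfs_t)=0\}.
\end{equation}
It depends only on $F$ and $\phi$.

\begin{theorem}[Conditional bootstrap]\label{thm:con}
Let Assumptions \ref{ass:X} and \ref{ass:w} hold.
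\begin{enumerate}
\item[(1)] If $L_+<t<t_c$, then almost surely
\[
\lim_{n\to\infty}\frac1n\log\PP(\lambda_1\ge t\mid X)=-I(t).
\]
\item[(2)] If $t>t_c$, there is a constant $c(t)>0$ such that almost surely
\[
\limsup_{n\to\infty}\frac1n\log\PP(\lambda_1\ge t\mid X)\le-I(t)-c(t).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $t_c<t<E_+$, part (2) compares two probabilities that both decay at speed $n$. Indeed $\|X\|^2\to E_+$, so for any $y\in(t/E_+,1)$ we eventually have $\PP(\lambda_1\ge t\mid X)\ge F([y,1])^n$. We do not identify the conditional rate on this interval, and we make no claim at $t=t_c$. We also make no claim for the non-Gaussian entries and general covariances allowed in \cite{Xie}.
\end{remark}

\subsection{The location of the threshold}

\begin{theorem}\label{thm:loc}
Let Assumptions \ref{ass:X} and \ref{ass:w} hold.
\begin{enumerate}
\item[(1)] If $F(s_1^2)>\phi$, then
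\[
L_+<t_c\le\frac{\phi+\sqrt\phi}{\kappa_F}<E_+,\qquad\text{and}\qquad
I(t)\sim\frac{(t-L_+)^2}{2\sfv}\quad\text{as }t\downarrow L_+.
\]
\item[(2)] If $F(s_1^2)\le\phi$, then $t_c=L_+$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ex}
Fix $\phi$, and let $F$ satisfy Assumption \ref{ass:w}.
\begin{enumerate}
\item[(1)] Suppose that $F$ is supported in $[1-\eta,1]$ and has variance $\nu$. If $\eta$ is small enough, depending only on $\phi$, then $t_c=\sup\{t>L_+:m_t\le\sqrt\phi\}$. As $\eta\to0$, uniformly over such $F$,
\[
t_c-L_+\sim\tfrac34\sqrt\phi\,E_+^2\nu^2,\qquad I(t_c)\sim\tfrac5{24}\,\phi E_+^2\nu^3 .
\]
\item[(2)] If $F$ is Bernoulli with parameter $\pi$, then $\sup_{L_+<t<t_c}m_t\to0$ as $\pi\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The number $m_t$ is the strength of the spike planted in the unweighted data, and $\sqrt\phi$ is its BBP threshold. Part (2) shows that the criterion \eqref{eq:tc} cannot in general be replaced by this spectral condition.

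In part (1), the agreement ends at probabilities $\exp(-cn\nu^3)$. Formally, this range closes at $\nu\asymp n^{-1/3}$, the scale at which the conditional Gaussian regime of \cite[Theorem 3.8(3)]{Xie} stops. The comparison is only heuristic, since we let $n\to\infty$ before $\nu\to0$.
\end{remark}

\section{Strategy of the proof}\label{sec:strategy}

When $b_t<1$, the cheapest unconditional way to produce $\lambda_1\approx t$ is to draw the weights from $G_t$ and add a rank-one signal $uv^*/\sqrt n$ to the data. The variance of $v_j$ is $s_{b_t}(w_j)$, so the signal is strongest in the heavily weighted columns. An observer who sees only $X$ does not know which columns these are. For that observer, the relative entropy between planted and null data is $n\cD(\sfs_t)+\mathrm o(n)$.

If $\cD(\sfs_t)=0$, a transport inequality couples planted and null data at Frobenius distance $\mathrm o(1)$. This moves $\sqrt{\lambda_1}$ by $\mathrm o(1)$ for all weight vectors at once. Typical data thus inherit the favorable weight vectors of the planted data, which gives Theorem \ref{thm:con}(1).

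For part (2), we construct a set $B$ that contains typical data and is exponentially unlikely under the planted law. If $\cD(\sfs_t)>0$, it comes from the likelihood ratio. Once $b_t$ has reached $1$, part of the signal condenses on a small fraction of the columns, and $B$ is defined by bounding the norms of thin submatrices. In the Weibull phase this condensation occurs for every $t>L_+$. In both cases, restricting to $X\in B$ reduces the unconditional probability by an exponential factor, and Markov's inequality concludes.

\appendix
\bigskip
\begin{center}{\large\bfseries Supplement}\end{center}

\section{Preliminary results}

\subsection{Results quoted from the literature}

Besides Sanov's theorem and Gaussian concentration, we use three standard inequalities.
\begin{itemize}
\item Talagrand \cite{Tal}: any random matrix $X'$ can be coupled with the matrix $X$ of Assumption \ref{ass:X} so that $\EE\|X-X'\|_F^2\le\frac2nH(\Law(X')|\Law(X))$.
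\item Anderson \cite{And}: the probability that a centered Gaussian vector lies in a symmetric convex set does not increase when its covariance increases.
\item Davidson and Szarek \cite{DS}: the submatrix $X_S$ with columns in a fixed set $S$ satisfies $\PP(\|X_S\|>\sqrt{p/n}+\sqrt{|S|/n}+x)\le e^{-nx^2/2}$.
\end{itemize}

The next lemma combines the Marchenko--Pastur theorem \cite{MP}, the description of the support in \cite{SC}, and concentration of the spectral measure \cite{GZ}. The last is uniform in the weights, because the average of a Lipschitz function over the singular values of $XD$ is $\mathrm O(1/n)$-Lipschitz in $\sqrt nX$.

\begin{lemma}\label{lem:MP}
For every probability measure $G$ on $[0,1]$ there is a probability measure $\rho_G$ on $[0,L(G)]$ such that
\begin{equation}\label{eq:MP}
\phi\int\frac{\mathrm d\rho_G(y)}{z_G(\kappa)-y}=\kappa,\qquad0<\kappa<\kappa_G .
\end{equation}
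For every neighborhood $\cV$ of $\rho_G$ there is a neighborhood $\cU$ of $G$ such that $\PP(\mu_Q\notin\cV\mid w)\le e^{-cn^2}$ whenever $\hG\in\cU$.
\end{lemma}

For a $p\times p$ matrix $A\succeq0$ and $b>0$, let $\cJ_b(A)=\int e^{nb\,u^*Au/2}\dd u$. Let $\Gamma_{b,A}$ be the probability measure on the sphere with density $e^{nb\,u^*Au/2}/\cJ_b(A)$.

\begin{lemma}[Guionnet and Ma\"ida \cite{GM}]\label{lem:GM}
Let $A_n\succeq0$ be deterministic, with $\mu_{A_n}\to\rho$ and $\|A_n\|\to x<\infty$. Then for every $b>0$,
\[
\frac2n\log\cJ_b(A_n)\to f(b):=\min_{\zeta\ge x}\Big\{b\zeta-\phi\int\log(\zeta-y)\dd\rho(y)\Big\}-\phi\log\frac b\phi-\phi .
\]
\end{lemma}

The minimizer $\zeta(b)$ is unique and continuous in $b$, so $f'(b)=\zeta(b)-\phi/b$. Chernoff's bound then gives
\begin{equation}\label{eq:energy}
u^*A_nu\to\zeta(b)-\phi/b\quad\text{in $\Gamma_{b,A_n}$-probability.}
\end{equation}

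\begin{lemma}[Miolane \cite{Miolane}; see also \cite{BMM}]\label{lem:RS}
Let $X_0$ be as in Assumption \ref{ass:X}, let $\gamma$ be standard Gaussian in $\mathbb R^p$, and let $v\in\mathbb R^n$ have i.i.d.\ entries with a fixed law of finite positive variance. Suppose that the three are independent, and put $\psi(q)=H(\Law(\sqrt q\,v_1+\cN)|\Law(\cN))$. Then
\[
\frac1nH\Big(\Law\Big(X_0+\frac{\gamma v^*}{\sqrt{np}}\Big)\Big|\Law(X_0)\Big)\to
\sup_{q\ge0}\inf_{r\ge0}\Big\{\psi(q)+\frac\phi2\big(r-\log(1+r)-qr\big)\Big\}.
\]
\end{lemma}

In those papers the left side is called the free energy. The infimum equals $\psi(q)+\frac\phi2(q+\log(1-q))$ for $q<1$, and $-\infty$ for $q\ge1$.

We need the lemma with $\gamma/\sqrt p$ replaced by a uniform unit vector. Let $S,S'$ be coupled square-integrable signals in a Euclidean space, and let $N$ be independent standard Gaussian noise. Let $\ell_S$ be the density of $\Law(S+N)$ with respect to $\Law(N)$, and put $H_S=\EE\log\ell_S(S+N)$. The function $\log\ell_S$ is convex, and its gradient is the posterior mean of $S$. Nonnegativity of relative entropy and convexity give
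\[
H_{S'}\ge\EE\log\ell_S(S'+N)\ge H_S-\big(\EE|S|^2\,\EE|S-S'|^2\big)^{1/2}.
\]
For the signals $\gamma v^*/\sqrt p$ and $\gamma v^*/\|\gamma\|$, in either order, the last term is $\mathrm O(\sqrt n)$. Now let $u$ be uniform on the sphere, and let $v_j=\sqrt{\sfs_j}\,\cN_j$, where the $\sfs_j$ are i.i.d.\ copies of a bounded, nonnegative, nonzero variable $\sfs$. We conclude that
\begin{equation}\label{eq:KL}
\frac1nH\big(\Law(X_0+uv^*/\sqrt n)\,\big|\,\Law(X_0)\big)\to\cD(\sfs).
\end{equation}

\subsection{The two variational problems}

If $[a,b]\subset[a',b']$, then $h_{a',b'}-h_{a,b}$ is nondecreasing. Hence
\begin{equation}\label{eq:order}
G_{a',b'}\text{ stochastically dominates }G_{a,b},\text{ which dominates }F.
\end{equation}

\begin{lemma}\label{lem:var}
The function $I$ is positive and continuous on $(L_+,\infty)$. For $t>L_+$ the following hold.
\begin{enumerate}
\item[(1)] The maximizer $(a_t,b_t)$ in \eqref{eq:I} exists, is unique, and is continuous in $t$. It satisfies
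\begin{equation}\label{eq:crit}
z_{G_t}(a_t)=t,\qquad z_{G_t}(b_t)\le t,\qquad G_t(s_{a_t}s_{b_t})\le\phi,
\end{equation}
with equalities if $b_t<1$. In particular $a_t<\kappa_{G_t}$.
\item[(2)] The interval $[a_t,b_t]$ increases with $t$.
\item[(3)] If $b_{t'}=1$ for some $t'\in(L_+,t)$, then $z_{G_t}(1)<t$.
\item[(4)] If $b_t<1$, then $F(s_{b_t}^2)>\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $G=G_{a,b}$, differentiation gives
\begin{equation}\label{eq:der}
\partial_a\cA_t=\tfrac12\big(z_G(a)-t\big),\qquad\partial_b\cA_t=\tfrac12\big(t-z_G(b)\big).
\end{equation}
Taking $a<1$ with $z_F(a)<t$, and $b$ slightly larger, shows that $I(t)>0$. Since $Z\ge1$, we have $I(t)\le t/2$. As $I$ is convex, it is continuous.

On a set $\{\cA_t\ge c\}$ with $c>0$, we have $b-a\ge2c/t$ and $a\ge be^{-t/\phi}$. By Fatou's lemma $\cA_t$ is upper semicontinuous, so this set is compact and a maximizer exists. Every maximizer satisfies the first two relations in \eqref{eq:crit}, with equality if $b<1$. This follows from \eqref{eq:der}, using monotone convergence as $b\uparrow1$ if the maximizer has $b=1$. The third relation follows from
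\begin{equation}\label{eq:diff}
z_G(b)-z_G(a)=\frac{b-a}{ab}\big(G(s_as_b)-\phi\big).
\end{equation}

Put $K(a,b)=G_{a,b}(s_as_b)$. By \eqref{eq:order}, it is strictly increasing in $b$. Where it is finite it is also strictly increasing in $a$, because
\[
a\,\partial_aK=G\big(s_as_b(1+s_a)\big)-\tfrac12\Cov_G(s_as_b,s_a)>0 .
\]
Let $(a,b)$ and $(a',b')$ be maximizers at levels $t\le t'$. If $t<t'$, adding the two optimality inequalities gives $b'-a'\ge b-a$. If $t=t'$, we may assume this by relabeling. If $b'<b$, then $a'<a$ and $\phi=K(a',b')<K(a,b)\le\phi$. If $a'>a$, then $b'>b$ and $\phi=K(a,b)<K(a',b')\le\phi$. Both are impossible, so $[a,b]\subset[a',b']$. This proves (2).

When $t=t'$, \eqref{eq:order} gives $z_{G_{a,b}}\le z_{G_{a',b'}}\le t$ on $[a',b']$. Since $\{z_{G_{a,b}}\le t\}=[a,b]$, the two intervals coincide. Uniqueness, compactness and upper semicontinuity imply continuity in $t$. This proves (1).

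In (3) we have $b_t=1$ and $a_t\le a_{t'}$. The inequality is strict, since by \eqref{eq:crit} the pair determines the level. Thus $K(a_t,1)<K(a_{t'},1)\le\phi$, and \eqref{eq:diff} applies. For (4), note that $\phi=K(a_t,b_t)<K(b_t,b_t)=F(s_{b_t}^2)$.
\end{proof}

If $b_t=1$, monotone convergence also gives
\begin{equation}\label{eq:approx}
\cA_t(a_t,b)\to I(t)\quad\text{and}\quad G_{a_t,b}\to G_t\text{ in total variation, as }b\uparrow1 .
\end{equation}

\begin{lemma}\label{lem:D}
Let $\sfs\ge0$ be bounded, with mean $m$.
\begin{enumerate}
\item[(1)] $\cD(\sfs)$ is nondecreasing in $\sfs$ for the stochastic order.
\item[(2)] If $m>\sqrt\phi$, then $\cD(\sfs)>0$.
\item[(3)] Suppose that $m\le\sqrt\phi$ and $|\sfs-m|\le\varsigma$, and put $q_0=\min\{1/(2\varsigma),\phi/(3\varsigma^4)\}$. If $q_0\ge1$ or $\EE\sfs^2\le\phi(1+2q_0/3)$, then $\cD(\sfs)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
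The density $\ell(y)$ of $\sqrt{1+q\sfs}\,\cN$ with respect to $\Law(\cN)$ is nondecreasing in $|y|$. If $\sfs'$ dominates $\sfs$, then $\psi_{\sfs'}(q)\ge\EE\log\ell(\sqrt{1+q\sfs'}\,\cN)\ge\psi_\sfs(q)$. This proves (1).

Let $k(x)=\frac12(x-\log(1+x))=H(N(0,1+x)|N(0,1))$. Then $k(x)\le x^2/4$ for $x\ge0$, and $k(x)\sim x^2/4$ at $0$. Comparing with the Gaussian law of the same variance, we have
\[
\psi_\sfs(q)=k(qm)+H\big(\Law(\sqrt{1+q\sfs}\,\cN)\,\big|\,N(0,1+qm)\big).
\]
Dropping the last term and taking $q$ small proves (2).

For (3), bound the last term by the $\chi^2$-divergence. This equals $\EE(1-rr')^{-1/2}-1$, where $r,r'$ are independent copies of $q(\sfs-m)/(1+qm)$. Since $\EE r=0$, the binomial series bounds it by $(q\varsigma)^4/2$ when $q\varsigma\le1/2$. Moreover
\[
\frac\phi2\big(q+\log(1-q)\big)\le-\frac{\phi q^2}4-\frac{\phi q^3}6 .
\]
So the expression maximized in \eqref{eq:D} is nonpositive for $q\le q_0$. For $q_0<q<1$, convexity of relative entropy gives $\psi_\sfs(q)\le\EE k(q\sfs)\le q^2\EE\sfs^2/4$, and the expression is again nonpositive.
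\end{proof}

By Lemma \ref{lem:var}(2) and \eqref{eq:order}, $\sfs_t$ is stochastically nondecreasing in $t$. Lemma \ref{lem:D}(1) therefore gives
\begin{equation}\label{eq:interval}
(L_+,t_c)\subset\cT .
\end{equation}

\subsection{Spherical integrals at a prescribed eigenvalue}

\begin{lemma}\label{lem:sph}
Let $G$ be a probability measure on $[0,1]$. Let $0<a<\kappa_G$, $b>a$ and $t=z_G(a)$, and put
\[
f_*=(b-a)t-\phi\log(b/a)-G\big(\log(1-aw)\big).
\]
In (1) and (2), let $A_n\succeq0$ be deterministic and bounded in norm, with $\mu_{A_n}\to\rho_G$.
\begin{enumerate}
\item[(1)] If $\|A_n\|\to t$, then $\frac2n\log\cJ_b(A_n)\to f_*$.
\item[(2)] We have $\|A_n\|\to t$ if and only if $u^*A_nu\to t-\phi/b$ in $\Gamma_{b,A_n}$-probability.
\item[(3)] For $\epsilon,\delta>0$ there is a neighborhood $\cV$ of $\rho_G$ with the following property. For large $n$, every $A\succeq0$ with $\mu_A\in\cV$ and $\|A\|\ge t$ satisfies
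\[
\frac2n\log\int_{\{u^*Au\ge t-\phi/b-\delta\}}e^{nb\,u^*Au/2}\dd u\ge f_*-\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first note the identity
\[
\phi\int\log(z_G(a)-y)\dd\rho_G(y)=az_G(a)-\phi\log(a/\phi)-\phi+G\big(\log(1-aw)\big).
\]
By \eqref{eq:MP}, both sides have derivative $az_G'(a)$ in $a$, and their difference vanishes as $a\downarrow0$.

Pass to a subsequence with $\|A_n\|\to x$. By \eqref{eq:MP}, the convex function minimized in Lemma \ref{lem:GM} has derivative $b-a>0$ at $\zeta=t$. Hence $\zeta(b)=t$ if and only if $x=t$. Now (1) follows from the identity, and (2) from \eqref{eq:energy}.

If (3) fails, it fails along a sequence $A_n$ with $\mu_{A_n}\to\rho_G$. Let $A_n'=\min(A_n,t)$ in the sense of functional calculus. Then $\mu_{A_n'}\to\rho_G$ and $\|A_n'\|=t$. By (1) and (2), the left side in (3) tends to $f_*$ for $A_n'$. It is at least as large for $A_n\succeq A_n'$, a contradiction.
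\end{proof}

\section{Proof of the unconditional result}

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
Fix $t>0$ and $0<a<b<1$. For every Borel set $\mathcal C$ of probability measures,
\[
\PP(\lambda_1\ge t,\ \hG\in\mathcal C)\le e^{-n\cA_t(a,b)+\mathrm o(n)}\,G_{a,b}^{\otimes n}(\hG\in\mathcal C).
\]
\end{lemma}

\begin{proof}
We claim that, uniformly in $w\in[0,1]^n$,
\begin{equation}\label{eq:givenw}
\frac1n\log\PP(\lambda_1\ge t\mid w)\le-\frac12\int_a^b\big(t-z_{\hG}(\kappa)\big)\dd\kappa+\mathrm o(1).
\end{equation}
Since $\frac12\int_a^bz_{\hG}=\frac\phi2\log(b/a)+\hG(h_{a,b})$, the lemma follows by integrating over $w$.

By compactness, it suffices to prove \eqref{eq:givenw} along sequences with $\hG\to G$. There is nothing to prove unless $\int_a^b(t-z_G)>0$. In that case $\{\kappa\le b:z_G(\kappa)\le t\}$ is an interval $[a',b']$ with $a'<b'$, $z_G(a')=t$ and $a'<\kappa_G$. Also $\int_a^b(t-z_G)\le\int_{a'}^{b'}(t-z_G)$.

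Apply Lemma \ref{lem:sph}(3) with $(a',b')$, together with Lemma \ref{lem:MP}. Outside an event of probability $e^{-cn^2}$, the inequality $\lambda_1\ge t$ implies
\[
\frac2n\log\cJ_{b'}(Q)\ge\int_{a'}^{b'}(t-z_G)-G\big(\log(1-b'w)\big)-\epsilon .
\]
On the other hand, $\EE[\cJ_{b'}(Q)\mid w]=\prod_j(1-b'w_j)^{-1/2}$. Markov's inequality gives \eqref{eq:givenw}, since $\epsilon$ is arbitrary.
\end{proof}

\subsection{The planted model and the lower bound}

For $0<a<b<1$, define a law $\PP_{a,b}$ as follows. Let $u$ be uniform on the sphere, let the $w_j$ be i.i.d.\ with law $G_{a,b}$, and let $X_0$ be as in Assumption \ref{ass:X}, all independent. Put
\[
X=X_0+uv^*/\sqrt n,\qquad v_j=\sqrt{s_b(w_j)}\,\cN_j .
\]
Given $(u,w)$, the variables $g_j=\sqrt n\,u^*x_j$ are independent $N(0,(1-bw_j)^{-1})$. The matrix $(I-uu^*)X$ is independent of them and has its null law. Since $nu^*Qu=\sum_jw_jg_j^2$, the density of $(u,w,X)$ with respect to $\mathrm du\otimes\PP$ is
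\begin{equation}\label{eq:density}
Z(a,b)^{-n}\prod_j(1-aw_j)^{1/2}\,e^{nb\,u^*Qu/2}.
\end{equation}
Thus, given $(w,X)$, the law of $u$ is $\Gamma_{b,Q}$. The densities of $(w,X)$ and of $X$ are
\begin{align}
R(w,X)&=Z(a,b)^{-n}\prod_j(1-aw_j)^{1/2}\,\cJ_b(Q),\label{eq:R}\\
\ell(X)&=\iint\prod_j(1-bw_j)^{1/2}\,e^{nb\|DX^*u\|^2/2}\dd u\dd G_{a,b}^{\otimes n}(w).\label{eq:ell}
\end{align}
When $b_t<1$, we abbreviate $\PP_t=\PP_{a_t,b_t}$.

\begin{lemma}\label{lem:planted}
If $t>L_+$ and $b_t<1$, then $\lambda_1\to t$ and $n^{-1}\log R\to I(t)$ in $\PP_t$-probability.
\end{lemma}

\begin{proof}
Under $\PP_t$ we have $\hG\to G_t$ in probability. Since $XD$ is a rank-one perturbation of $X_0D$, Lemma \ref{lem:MP} gives $\mu_Q\to\rho_{G_t}$ in probability. Also $\lambda_1\le C$ with probability tending to one. By the law of large numbers and \eqref{eq:crit},
\[
u^*Qu\to G_t\Big(\frac w{1-b_tw}\Big)=t-\frac\phi{b_t}.
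\]
Hence $\int\min\{1,|u^*Qu-t+\phi/b_t|\}\dd\Gamma_{b_t,Q}(u)\to0$ in probability. Every subsequence has a further subsequence along which these statements hold almost surely. Along it, Lemma \ref{lem:sph}(2) gives $\lambda_1\to t$. Lemma \ref{lem:sph}(1) and \eqref{eq:R} then give $n^{-1}\log R\to\cA_t(a_t,b_t)=I(t)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unc}]
The upper bound follows from Lemma \ref{lem:upper} and \eqref{eq:approx}.

For the lower bound, suppose first that $F(\{1\})>0$. Then $Z(a,1)=\infty$, so $b_{t'}<1$ for all $t'>L_+$. For $t'>t$ and $\epsilon>0$,
\[
\PP(\lambda_1\ge t)\ge e^{-n(I(t')+\epsilon)}\,\PP_{t'}\big(\lambda_1\ge t,\ R\le e^{n(I(t')+\epsilon)}\big).
\]
The last probability tends to one by Lemma \ref{lem:planted}. Let $\epsilon\downarrow0$ and $t'\downarrow t$.

For general $F$ and small $\eta>0$, put $\widetilde w=\min\{w/(1-\eta),1\}$. Its law $\widetilde F$ satisfies Assumption \ref{ass:w} and has an atom at $1$. Since $\widetilde w\ge w$, its rate function is at most $I$. Since $z_{\widetilde F}((1-\eta)\kappa)\le z_F(\kappa)/(1-\eta)$, its edge is below $t/(1-\eta)$. Finally $w\ge(1-\eta)\widetilde w$, so the first case gives
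\[
\liminf_n\frac1n\log\PP(\lambda_1\ge t)\ge-I\big(t/(1-\eta)\big).
\]
Let $\eta\downarrow0$.
\end{proof}

\section{Proof of the conditional result}

For a deterministic matrix $X$, write $\mathsf p(X,t)=F^{\otimes n}\{w:\|XD\|^2\ge t\}$. Thus $\PP(\lambda_1\ge t\mid X)=\mathsf p(X,t)$.

\subsection{Below the threshold}

\begin{proof}[\bf Proof of Theorem \ref{thm:con}(1)]
The upper bound follows from Theorem \ref{thm:unc}, Markov's inequality and the Borel--Cantelli lemma.

For the lower bound, fix $t'\in(t,t_c)$ and $\epsilon>0$. By \eqref{eq:interval}, $b_{t'}<1$ and $\cD(\sfs_{t'})=0$. Put $r=(\sqrt{t'}-\sqrt t)/3$ and $t''=(\sqrt t+2r)^2<t'$. Let $R$ and $\ell$ refer to $\PP_{t'}$, and let
\[
\Omega=\{\lambda_1\ge t'',\ R\le e^{n(I(t')+\epsilon)}\}.
\]
By Lemma \ref{lem:planted}, $\PP_{t'}(\Omega\mid X)\to1$ in $\PP_{t'}$-probability. By Bayes' formula,
\[
\PP_{t'}(\Omega\mid X)=\frac1{\ell(X)}\int\mathbf 1_\Omega\,R\dd F^{\otimes n}
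\le\frac{e^{n(I(t')+\epsilon)}}{\ell(X)}\,\mathsf p(X,t'').
\]
Also $\PP_{t'}(\ell(X)\le e^{-n\epsilon})\le e^{-n\epsilon}$. Consequently the set
\[
\mathcal E=\{X:\mathsf p(X,t'')\ge e^{-n(I(t')+3\epsilon)}\}
\]
satisfies $\PP_{t'}(X\in\mathcal E)\to1$.

By \eqref{eq:KL}, the law of $X$ under $\PP_{t'}$ has relative entropy $\mathrm o(n)$ with respect to its law under $\PP$. Talagrand's inequality gives $\PP(\dist(X,\mathcal E)\le r)\to1$. Gaussian concentration improves this to
\[
\PP\big(\dist(X,\mathcal E)\ge2r\big)\le e^{-nr^2/2}.
\]
If $X'\in\mathcal E$ and $\|X-X'\|_F<2r$, then $\|XD\|\ge\|X'D\|-2r$ for every $w\in[0,1]^n$. Hence $\mathsf p(X,t)\ge\mathsf p(X',t'')$. By the Borel--Cantelli lemma, almost surely $\liminf_nn^{-1}\log\mathsf p(X,t)\ge-I(t')-3\epsilon$. Let $\epsilon\downarrow0$ and $t'\downarrow t$.
\end{proof}

\subsection{Above the threshold}

\begin{lemma}\label{lem:test}
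Let $t>t_c$ and $a=a_t$. There are sets $B=B_n$ of matrices and constants $c_1,\delta>0$ such that $\PP(X\notin B)\le e^{-c_1n}$ and
\begin{equation}\label{eq:test}
\PP_{a,b}\big(X\in B,\ u^*Qu\ge t-\phi/b-\delta\big)\le e^{-c_1n}.
\end{equation}
Here $b=b_t$ if $b_t<1$. If $b_t=1$, then \eqref{eq:test} holds for all $b<1$ close enough to $1$, with the same $B$, $c_1$ and $\delta$.
\end{lemma}

\begin{proof}
\emph{Case 1: some $t'\in(t_c,t]$ has $b_{t'}<1$.} By \eqref{eq:tc}, $\cD:=\cD(\sfs_{t'})>0$. Let $\ell$ be the density \eqref{eq:ell} for $\PP_{t'}$. It is even and convex. It is invariant under left rotations and under permutations of the columns. It also satisfies
\begin{equation}\label{eq:lip}
\log\ell(X)\le\frac n2\|X\|^2,\qquad
|\log\ell(X)-\log\ell(X')|\le\frac n2\big(\|X\|+\|X'\|\big)\|X-X'\|.
\end{equation}
Define
\[
B=\{X:\ell(X)\le e^{n\cD/4},\ \|X\|\le2+\sqrt\phi\},\qquad B'=\{X:\ell(X)\ge e^{n\cD/2}\}.
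\]
The set $B$ is symmetric and convex. Since $\EE\ell(X)=1$, we have $\PP(X\notin B)\le e^{-cn}$. By \eqref{eq:lip}, $\dist(B,B')\ge r$ for a constant $r>0$. Next, \eqref{eq:KL}, \eqref{eq:lip} and the bound $\EE_{t'}\|X\|^4\le C$ give
\[
\cD-\mathrm o(1)=\frac1n\EE_{t'}\log\ell(X)\le\frac\cD2+C\,\PP_{t'}(X\in B')^{1/2}.
\]
So $\PP_{t'}(X\in B')$ is bounded away from zero.

We now show that $d=\dist(X,B')$ concentrates under $\PP_{t'}$. By rotation invariance we may fix $u$. Write $\sigma_j=s_{b_{t'}}(w_j)^{1/2}$; these variables are i.i.d.\ and bounded. Given $w$, the variable $d$ is a $Cn^{-1/2}$-Lipschitz function of standard Gaussian variables. Hence $|d-\EE_{t'}[d\mid w]|\le r/8$ outside an event of probability $e^{-cn}$.

The conditional mean is symmetric in the weights. When $w$ is replaced by $w'$, it changes by at most $(n^{-1}\sum_j(\sigma_j-\sigma_j')^2)^{1/2}$. It is therefore $1$-Lipschitz in the empirical law of the $\sigma_j$ for the quadratic Wasserstein distance. By Sanov's theorem, this empirical law is within $r/8$ of $\Law(\sigma_1)$ outside an event of probability $e^{-cn}$.

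It follows that, outside an event of probability $e^{-cn}$, the variable $d$ lies in a deterministic interval of length $r/2$. This interval contains $0$, because $\PP_{t'}(d=0)$ is bounded away from zero. Therefore
\[
\PP_{t'}(X\in B)\le\PP_{t'}(d\ge r)\le e^{-cn}.
\]

Finally, let $b_{t'}\le b<1$. Since $a\le a_{t'}$, \eqref{eq:order} shows that the variance $s_b(w_j)$ under $\PP_{a,b}$ stochastically dominates $\sfs_{t'}$. Couple the variances monotonically, and condition on them and on $u$. Then $X$ is centered Gaussian in both models, with the larger covariance under $\PP_{a,b}$. Anderson's inequality gives $\PP_{a,b}(X\in B)\le\PP_{t'}(X\in B)$, and \eqref{eq:test} holds for any $\delta$.

\medskip
\emph{Case 2: $b_{t'}=1$ for all $t'\in(t_c,t]$.} By Lemma \ref{lem:var}(3),
\[
\omega:=t-z_{G_t}(1)=t-\phi-G_t(s_1)>0 .
\]
Let
\[
B=\{X:\|X_S\|^2\le\phi+\omega/4\ \text{for all }S\text{ with }|S|\le\varepsilon n\}.
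\]
For small $\varepsilon>0$, the Davidson--Szarek inequality and a union bound give $\PP(X\notin B)\le e^{-cn}$.

Since $G_t(s_1)<\infty$, the measure $G_t$ has no atom at $1$. Choose $\eta>0$ with $G_t((1-\eta,1])<\varepsilon/2$, and let $S=\{j:w_j>1-\eta\}$. Under $\PP_{a,b}$, the variables $w_jg_j^2\mathbf 1(w_j\le1-\eta)$ are i.i.d.\ and subexponential, uniformly in $b<1$. By \eqref{eq:approx}, their mean is at most $G_t(s_1)+\omega/16$ when $b$ is close to $1$. By the inequalities of Hoeffding and Bernstein,
\[
|S|\le\varepsilon n\qquad\text{and}\qquad\frac1n\sum_{j\notin S}w_jg_j^2\le G_t(s_1)+\frac\omega8
\]
outside an event of probability $e^{-cn}$, where $c$ does not depend on $b$.

Take $\delta=\omega/8$, and take $b$ so close to $1$ that $\phi/b\le\phi+\omega/8$. The condition on $u^*Qu$ in \eqref{eq:test} then implies $u^*Qu\ge G_t(s_1)+3\omega/4$. Together with the last display, it forces $\|g_S\|^2/n\ge5\omega/8$. For $y=g_S/\|g_S\|$ we have
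\[
\|X_Sy\|^2=\|g_S\|^2/n+\|(I-uu^*)X_Sy\|^2 .
\]
Given $(u,w,g)$, the last term has the law of $\chi^2_{p-1}/n$. It is at least $\phi-\omega/8$ outside an event of probability $e^{-cn}$. Then $\|X_S\|^2\ge\phi+\omega/2$, so $X\notin B$. This proves \eqref{eq:test}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:con}(2)]
Let $a,B,c_1,\delta$ be as in Lemma \ref{lem:test}. Choose $b\in(a,1)$ such that \eqref{eq:test} holds and $\cA_t(a,b)\ge I(t)-c_1/4$. If $b_t=1$, this is possible by \eqref{eq:approx}.

Apply Lemma \ref{lem:sph}(3) with $G=G_t$, and note that $\log(1-aw)$ is continuous on $[0,1]$. We obtain open neighborhoods $\cU$ of $G_t$ and $\cV$ of $\rho_{G_t}$ with the following property. On the event $\{\lambda_1\ge t,\ \hG\in\cU,\ \mu_Q\in\cV\}$, the integral of \eqref{eq:density} over $\{u:u^*Qu\ge t-\phi/b-\delta\}$ is at least $e^{n(\cA_t(a,b)-c_1/4)}$. Shrink $\cU$ so that Lemma \ref{lem:MP} applies. A change of measure gives
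\begin{align}
\PP(\lambda_1\ge t,\ \hG\in\cU,\ X\in B)
&\le e^{-n(I(t)-c_1/2)}\,\PP_{a,b}\big(X\in B,\ u^*Qu\ge t-\phi/b-\delta\big)+e^{-cn^2}\notag\\
&\le2e^{-n(I(t)+c_1/2)}.\label{eq:near}
\end{align}

It remains to treat $\hG\notin\cU$. The set $\cU$ contains a total variation ball of some radius $2r$ around $G_t$. Choose $b'\in(a,1)$ such that $G_{a,b'}$ is within $r$ of $G_t$ and $\cA_t(a,b')\ge I(t)-r^2$. We take $b'=b_t$ if $b_t<1$, and use \eqref{eq:approx} otherwise. By Pinsker's inequality, $H(G|G_{a,b'})\ge2r^2$ for all $G\notin\cU$. Lemma \ref{lem:upper} and Sanov's theorem give
\begin{equation}\label{eq:far}
\PP(\lambda_1\ge t,\ \hG\notin\cU)\le e^{-n(I(t)+r^2)+\mathrm o(n)}.
\end{equation}

By \eqref{eq:near} and \eqref{eq:far}, $\EE[\mathsf p(X,t)\mathbf 1(X\in B)]\le e^{-n(I(t)+2c(t))}$ for some $c(t)>0$. Markov's inequality yields
\[
\PP\big(\mathsf p(X,t)>e^{-n(I(t)+c(t))}\big)\le e^{-c(t)n}+e^{-c_1n}.
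\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proof of the results on the location of the threshold}

We begin with an expansion that is used twice. Write $(a,b,G)=(a_t,b_t,G_t)$ and $\Delta=b-a$. Let $t$, and possibly $F$, vary so that $a$, $b$ and $\kappa_F$ have a common limit in $(0,1)$. With $z''=z_F''(\kappa_F)$, we claim that
\begin{equation}\label{eq:exp}
t-L_+\sim\frac{\sfv\Delta}2+\frac{z''\Delta^2}8,\qquad
I(t)\sim\frac{\sfv\Delta^2}8+\frac{z''\Delta^3}{24}.
\end{equation}

To see this, put $h=h_{a,b}$ and $y_\kappa(w)=w/(1-\kappa w)$. Uniformly on $[0,1]$ and in $\kappa\in[a,b]\cup\{\kappa_F\}$, we have $h=\mathrm O(\Delta)$, $h'\sim\Delta y_{\kappa_F}'/2$ and $y_\kappa'\sim y_{\kappa_F}'$. The probability measures $F_\theta\propto e^{\theta h}F$, $0\le\theta\le1$, have density $1+\mathrm o(1)$ with respect to $F$. Writing each covariance as a double integral of a product of increments, we get
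\[
H(G|F)=\int_0^1\theta\Var_{F_\theta}(h)\dd\theta\sim\frac{\sfv\Delta^2}8,\qquad
z_G(\kappa)-z_F(\kappa)=\int_0^1\Cov_{F_\theta}(h,y_\kappa)\dd\theta\sim\frac{\sfv\Delta}2 .
\]
The difference $L(G)-L_+$ lies between the values of $z_G-z_F$ at $\kappa_G\in[a,b]$ and at $\kappa_F$. Hence $L(G)-L_+\sim\sfv\Delta/2$.

Next, $z_G(a)=z_G(b)=t$, and $z_G''\sim z''$ uniformly on $[a,b]$. Therefore $t-L(G)\sim z''\Delta^2/8$ and $\int_a^b(t-z_G)\sim z''\Delta^3/12$. Definition \eqref{eq:I} can be rewritten as $I(t)=H(G|F)+\frac12\int_a^b(t-z_G)$, and \eqref{eq:exp} follows.

\begin{proof}[\bf Proof of Theorem \ref{thm:loc}]
If $F(s_1^2)\le\phi$, Lemma \ref{lem:var}(4) gives $b_t=1$ for all $t>L_+$. So $\cT$ is empty, which proves (2).

Now let $F(s_1^2)>\phi$, so that $\kappa_F<1$ and $F(s_{\kappa_F}^2)=\phi$. By \eqref{eq:order} and \eqref{eq:crit}, we have $z_F\le z_{G_t}\le t$ on $[a_t,b_t]$. Hence $a_t,b_t\to\kappa_F$ as $t\downarrow L_+$, and \eqref{eq:exp} gives the asymptotics of $I$. In the same limit the variables $\sfs_t$ are uniformly bounded, and
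\[
\EE\sfs_t^2\to\phi,\qquad m_t\to F(s_{\kappa_F})<\sqrt\phi .
\]
The inequality is strict because $F$ is not a point mass. By Lemma \ref{lem:D}(3), $\cD(\sfs_t)=0$ for $t$ near $L_+$. Thus $t_c>L_+$.

For $t\in\cT$, Lemma \ref{lem:D}(2) gives $m_t\le\sqrt\phi$, and Lemma \ref{lem:var}(4) gives $b_t>\kappa_F$. So
\[
t=\frac{\phi+m_t}{b_t}\le\frac{\phi+\sqrt\phi}{\kappa_F}.
\]
Finally, $\phi=F(s_{\kappa_F}^2)<s_{\kappa_F}(1)^2$ implies $\kappa_F>\kappa_0$, and $(\phi+\sqrt\phi)/\kappa_0=E_+$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:ex}]
(1) For small $\eta$ we have $F(s_1^2)>\phi$, so $L_+<t_c<E_+$. If $m_t\le\sqrt\phi$, then $s_{b_t}(1-\eta)\le\sqrt\phi$, which means $b_t\le\kappa_0/(1-\eta)<1$. Hence $|\sfs_t-m_t|\le C\eta$, and Lemma \ref{lem:D}(3) gives $t\in\cT$. The converse follows from Lemma \ref{lem:D}(2). This proves the formula for $t_c$.

By continuity of $(a_t,b_t)$, at $t=t_c$ we have $b<1$ and
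\[
G(s_b)=\sqrt\phi,\qquad G(s_as_b)=\phi .
\]
These equations imply
\begin{equation}\label{eq:cov}
\sqrt\phi\;G(s_b-s_a)=\Cov_G(s_a,s_b).
\end{equation}
As $\eta\to0$, the first equation gives $b\to\kappa_0$, and then \eqref{eq:cov} gives $a\to\kappa_0$. Also $\kappa_F\to\kappa_0$, since $F(s_{\kappa_F}^2)=\phi$. At $(\kappa,w)=(\kappa_0,1)$ we have $\partial_\kappa s_\kappa=E_+$ and $(\partial_ws_\kappa)^2=\phi E_+$. Thus \eqref{eq:cov} reads $\sqrt\phi\,E_+\Delta\sim\phi E_+\nu$, so $\Delta\sim\sqrt\phi\,\nu$. Moreover $\sfv\sim E_+^2\nu$ and $z''\to2E_+^2/\sqrt\phi$. Substitution in \eqref{eq:exp} gives the constants $\frac12+\frac14=\frac34$ and $\frac18+\frac1{12}=\frac5{24}$.

(2) Let $L_+<t<t_c$, so that $\cD(\sfs_t)=0$ and $m_t\le\sqrt\phi$. The measure $G_t$ is Bernoulli with some parameter $\pi'$, and $(1-b_t)^{-1}=1+m_t/\pi'$. Hence
\[
\frac{\pi'}{1-\pi'}\le\frac\pi{1-\pi}\Big(1+\frac{\sqrt\phi}{\pi'}\Big)^{1/2},
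\]
so $\pi'\to0$ as $\pi\to0$, uniformly in $t$. Revealing which component of a mixture was used increases the relative entropy by at most the entropy of the label. With $k$ as in the proof of Lemma \ref{lem:D}, this gives
\[
\psi_{\sfs_t}(q)\ge\pi'k(qm_t/\pi')+\pi'\log\pi'+(1-\pi')\log(1-\pi')=\frac{qm_t}2-\mathrm o(1).
\]
Since $\cD(\sfs_t)=0$, we get $m_t\le-\phi(q+\log(1-q))/q+\mathrm o(1)$ for each fixed $q\in(0,1)$, uniformly in $t$. Let $\pi\to0$ and then $q\to0$.
\end{proof}

\end{document}
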